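# On Identifying Implicit Subpopulations: A Sharp Threshold for Generic Multi-Head Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for implicit subpopulation imbalance try to discover hidden subpopulations from class labels and then rebalance them. We ask when the data determine these subpopulations at all. We study smooth mixtures of $K\ge2$ overlapping subpopulations, where subpopulation $s$ predicts one of $C$ classes through $r_s\ge1$ features of a $d$-dimensional input. The gate, the features and the heads are all unknown functions. For almost all weights of sufficiently wide analytic networks, the subpopulations are identifiable if and only if
$$C>\sum_{s=1}^K(r_s+1)\qquad\text{and}\qquad d>\max_s r_s .$$
Identifiability holds against all smooth models with the same numbers of features, whatever their architecture. If either inequality fails, no model is identifiable, and on some problems every learner has a constant excess balanced error. If both hold, then for almost all weights, and given bounds on derivatives, penalized likelihood recovers $K$ and the subpopulations. A corrected LogSumExp rule then has excess balanced error $O_P(N^{-1/2+\varepsilon})$ for every $\varepsilon>0$, using $N$ samples without subpopulation annotations.

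## 1 Introduction

A dataset with balanced classes can still contain subpopulations of very different sizes. When they follow different prediction mechanisms, ordinary training favors the large ones. Hong et al. (2024) formalize this problem through the subpopulation-balanced error rate. Their method, Scatter and HarmonizE (SHE), divides the feature channels among several heads, assigns samples to heads, and combines the heads by LogSumExp.

Their theory leaves the central step open. It shows that the training objective estimates an interaction information, and that LogSumExp is balanced *if* each head fits one true subpopulation. It does not show that the true subpopulations can be found. Yet two decompositions of the same training distribution can require different balanced classifiers, and no algorithm can then serve both.

Three difficulties arise when the components are deep networks. First, the component families are unknown, so classical identifiability theorems for mixtures do not apply. Second, the gate is unknown and can compensate for changes in the heads. Third, the input may have far fewer degrees of freedom than the network has channels, so the features of different heads cannot vary independently.

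We show that narrow heads are generically enough to overcome all three. In the smooth, overlapping model of Sec. 3.1, let $D=\sum_s(r_s+1)$ count the feature channels together with one gate channel per head. Our contributions are as follows.

- **Identifiability.** Suppose $C>D$ and $d>\max_s r_s$. For almost all weights of sufficiently wide analytic networks, the label distribution determines the subpopulations among all smooth models with the same numbers of features (Thm. 3.5). The result also determines $K$ and the $r_s$, given a bound below $d$ on the number of features per head.
- **Sharpness.** If either inequality fails, no model is identifiable. The worst-case excess balanced error is then at least $(1-1/K)(1-1/C)$ at every sample size (Thm. 3.7).
- **Learning.** In the identifiable regime, for almost all weights and under derivative bounds, any model of the right shape with small cross-entropy has found the subpopulations. This gives a balanced classifier at a nearly parametric rate, without knowing $K$ (Thm. 3.8).

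## 2 Related Work

Tab. 1 compares our setting with the closest identifiability results.

**Hidden subpopulations.** Sohoni et al. (2020) cluster learned features and analyze the case where these follow a Gaussian mixture. Duchi et al. (2020) avoid identification by protecting every sufficiently large subpopulation, which changes the objective. We keep the objective of Hong et al. (2024), and our model is suggested by their division of channels among heads.

**Identifiable mixtures.** Results for mixtures of classifiers typically fix a parametric form for the experts (Jiang & Tanner, 1999; Nguyen et al., 2024; Li et al., 2026). Nonparametric results use conditionally independent measurements (Hall & Zhou, 2003), or a real response whose component distributions shift with the input (Kitamura & Laage, 2018). If the input changes only the mixing weights, identification is in general partial (Henry et al., 2014). We observe one categorical label and allow both weights and components to change.

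**Identifiable representations.** Roeder et al. (2021) identify the features of a single softmax head up to a linear map. The closest nonparametric result is that of Lachapelle et al. (2023) on additive decoders. It needs full-dimensional latent variables and linear independence of all first and within-block second derivatives. The second condition fails for mixtures, which are linear in the gate. A recent preprint (arXiv:2612.35140) proves generic uniqueness of decompositions over a given dictionary of manifolds. Here the manifolds themselves must be identified.

**Table 1:** Assumptions of related identifiability results.

| Work | Gate | Components | Further requirement |
|---|---|---|---|
| Roeder et al. | none ($K=1$) | linear softmax of unknown features | diversity |
| Nguyen et al. | linear softmax | linear softmax of the input | distinct experts |
| Kitamura & Laage | may be unknown | shifts of unknown error laws | real response |
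| Lachapelle et al. | none (a sum) | unknown | full-dimensional latents; outputs quadratic in block size |
| This paper | unknown | unknown heads of unknown features | generic analytic truth; $C>D$; $d>\max_s r_s$ |

## 3 Method

### 3.1 Problem Formulation

Let $\mathcal X=[-1,1]^d$ and $\mathcal Y=[C]$ with $C\ge2$. The input $X$ has a density bounded below by a positive constant. Write $\Delta_C$ for the open probability simplex. Smooth means $C^\infty$, and analytic means real-analytic on the whole Euclidean domain.

A *model* with *profile* $\mathbf r=(r_1,\dots,r_K)$ consists of a smooth gate $g:\mathcal X\to\Delta_K$, smooth features $\psi_s:\mathcal X\to\mathbb R^{r_s}$, and smooth heads $h_s:\mathbb R^{r_s}\to\Delta_C$. It specifies
$$u_s^y(x):=\Pr(S=s,Y=y\mid X=x)=g_s(x)\,h_s^y(\psi_s(x)),\qquad \eta(x):=\sum_s u_s(x). \tag{1}$$
The subpopulation $S$ is hidden, so the data reveal only the law of $X$ and the label posterior $\eta$.

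We call $D=\sum_s(r_s+1)$ the *width*. The *encoder* $\phi=(g,\psi)$ takes values in $\Theta=\Delta_K\times\prod_s\mathbb R^{r_s}$, which has dimension $m=D-1$. With $\Phi(g,\psi)=\sum_sg_sh_s(\psi_s)$, we have $\eta=\Phi\circ\phi$.

The proportions $\pi_s=\mathbb E g_s(X)$ may be arbitrarily unequal. The subpopulation-balanced error rate of $f:\mathcal X\to\mathcal Y$ is
$$\mathrm{SBER}(f)=\frac1K\sum_s\Pr(f(X)\ne Y\mid S=s)=1-\mathbb E\,b^{f(X)}(X),\qquad b=\frac1K\sum_s\frac{u_s}{\pi_s}. \tag{2}$$
Its *excess* is $\mathrm{SBER}(f)-\inf_{f'}\mathrm{SBER}(f')$.

The true model always has $K\ge2$ and all $r_s\ge1$. A *rival* is any model with the same $\eta$. We mark its quantities with primes, and allow $K'=1$ and $r'_t=0$.

### 3.2 Motivation

Take two subpopulations with one feature each. Each head traces a curve in the simplex, and $\eta(x)$ lies on a chord between the curves. With four classes, the chords typically fill a three-dimensional region, and many pairs of curves explain the same data.

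With five classes, the chords sweep out a hypersurface. It is straight along each chord, and its curvature blows up at the two ends of the chord. The curvature and its derivative at one point therefore locate both ends.

If $d=2$, the data show only a surface inside this hypersurface. However, a surface has about $k^2$ Taylor coefficients up to order $k$, while two curves have only about $k$. A wrong pair of curves has too few parameters to contain a generic surface. The proof makes these two observations precise.

### 3.3 When Scattering Is Possible

**Narrowest explanation.** Two subpopulations can always be combined into one with $r_1+r_2+1$ features, without changing the width. The following definition allows only this kind of ambiguity.

**Definition 3.1 (Identifiability).** A rival *merges* the true model at $x$ if $[K]$ has a partition into nonempty blocks $B_1,\dots,B_{K'}$ such that
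$$u'_t(x)=\sum_{s\in B_t}u_s(x),\qquad r'_t\ge\sum_{s\in B_t}r_s\qquad\text{for all }t.$$
For an integer $n>\max_sr_s$, the true model is *$n$-identifiable* if every rival with $D'\le D$ and $\max_tr'_t<n$ has $D'=D$ and merges it at every $x$, with a single partition.

For such a model, consider the rivals with fewer than $n$ features per head. Minimizing the width and then maximizing the number of heads returns $K$, the $r_s$ and the $u_s$, up to relabeling. In particular, it returns the joint law of $(X,Y,S)$.

**Definition 3.2 (Regular heads).** The heads are *regular* at $\psi$ if:

- **(R1)** the $D$ vectors $h_s(\psi_s)$ and $\partial_ih_s(\psi_s)$ are linearly independent;
- **(R2)** some $\lambda\in\mathbb R^C$ orthogonal to these vectors makes every Hessian $\nabla^2(\lambda^\top h_s)(\psi_s)$ nonsingular.

**Proposition 3.3.** *Regular heads exist if and only if $C>D$. In that case, almost all linear heads $h_s(\psi_s)=\mathrm{softmax}(W_s\psi_s+c_s)$ are regular at $0$. Analytic heads that are regular at one point are regular almost everywhere.*

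**Generic networks.** Given $n$, set
$$\ell=n3^{n-1}C^2,\qquad k=3\ell,\qquad M=\binom{k+n}{n}.$$

**Definition 3.4 (Flexible family).** Let $F_w$ be a family of maps on $\mathbb R^a$, jointly analytic in the input and in $w\in\mathbb R^p$. It is *flexible* if, at each input, the order-$k$ Taylor polynomials of $F_w$ in the first $\min(a,n)$ variables cover a nonempty open set as $w$ varies. Simplex-valued outputs are read in the affine hull of the simplex.

One example is a one-hidden-layer tanh network with at least $M$ units, followed by a softmax on the outputs that must be probabilities. Another is any fixed analytic network with a free polynomial of degree $k$ added before that softmax. If $C>D$, heads from flexible families with separate weights are regular at $0$ for almost all weights. These facts are checked in Appx. B.1.

**Theorem 3.5 (Identifiability).** *Let $C>D$ and $\max_sr_s<n\le d$. Fix analytic heads that are regular at some point, and let $\phi_w$ be a flexible family of encoders. For Lebesgue-almost every $w$:*

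1. *The model is $n$-identifiable.*
2. *Suppose smooth heads with $D'\le D$ and $\max_tr'_t<n$ reproduce $\eta$ using an arbitrary, possibly discontinuous, encoder. Then $D'=D$, and they merge the true model at almost every $x$, with a partition that may depend on $x$.*

For example, a two-dimensional input generically identifies any number $K$ of one-feature subpopulations once $C\ge2K+1$. When the encoder has full rank, neither genericity nor flexibility is needed.

**Proposition 3.6.** *Suppose the heads are analytic and regular at some point, and the encoder is analytic with Jacobian of rank $D-1$ at some point. Then the model is $n$-identifiable for every $n>\max_sr_s$.*

**Sharpness.** Neither dimension condition can be weakened.

**Theorem 3.7 (Impossibility).** *Suppose $C\le D$ or $d\le\max_sr_s$.*

1. *Every model has a rival with the same profile that is not a relabeling of it.*
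2. *For each $\varepsilon>0$, the uniform vector has a neighborhood $\mathcal U\subset\Delta_C$ with the following property. For every smooth $\eta:\mathcal X\to\mathcal U$, every learner and every sample size, some model with profile $\mathbf r$ and posterior $\eta$ makes the expected excess SBER at least $(1-1/K)(1-1/C)-\varepsilon$.*

**Discussion.** Two ideas in the proof have classical origins. Reading the ends of a chord from curvature is an instance of the theory of focal points for varieties with degenerate Gauss maps (Akivis & Goldberg, 2004). Counting Taylor coefficients goes back to Hilbert's argument against superpositions of functions of fewer variables (see Vitushkin, 2004). That argument shows that a generic function has no such representation. We combine it with the curvature calculation to show that a generic representable function has no second one, even if the second is singular or has a discontinuous encoder.

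### 3.4 Realization

**Objective.** Fix bounds $\kappa_0,\kappa_1,\dots$. Let $\mathcal F_{\mathbf r'}$ contain the models with profile $\mathbf r'$ for which $\log g'$, $\psi'$ and $\log h'$ are defined on their whole Euclidean domains and have all derivatives of order $j$ bounded by $\kappa_j$. Given $N$ independent pairs $(x_i,y_i)$, minimize
$$-\frac1N\sum_{i=1}^N\log\eta'^{\,y_i}(x_i)+N^{-1/4}\Big(D'-\frac{K'}C\Big) \tag{3}$$
over all $\mathcal F_{\mathbf r'}$ with $D'<C$ and $\max_tr'_t<n$. Mark the minimizer with hats.

**Balanced prediction.** Put $\hat z_s=\log\hat u_s$ and $\hat\pi_s=\frac1N\sum_i\hat g_s(x_i)$, and predict
$$\hat f(x)=\arg\max_y\ \log\sum_s\exp\big(\hat z_s^y(x)-\log\hat\pi_s\big). \tag{4}$$
This is the LogSumExp rule of Hong et al. (2024), with logit adjustment (Menon et al., 2021) applied across heads.

**Theorem 3.8 (Learning without annotations).** *Let $C>D$ and $\max_sr_s<n\le d$. Let the encoder and each head come from flexible families with separate weights. For almost all weights, the following holds for every $\varepsilon\in(0,1/2)$ and all bounds $(\kappa_j)$ under which a member of $\mathcal F_{\mathbf r}$ realizes the true $u_s$.*

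1. *There is a constant $L$ such that every model in $\mathcal F_{\mathbf r}$ satisfies, after relabeling,*
$$\max_s\|u'_s-u_s\|_\infty\le L\,\|\eta'-\eta\|_{L^2(\mathcal X)}^{1-\varepsilon}.$$
2. *With probability tending to one, Eq. (3) selects the true profile up to order. On this event, after relabeling, $\max_s\|\hat u_s-u_s\|_\infty=O_P(N^{-1/2+\varepsilon})$. The excess SBER of $\hat f$ is $O_P(N^{-1/2+\varepsilon})$.*

*The constants depend on the true distribution, the bounds and $\varepsilon$.*

Every smooth model is realized under large enough bounds, by cutting off its features and logits outside compact sets. By Pinsker's inequality, part 1 turns an excess cross-entropy $\mathcal E$ into a subpopulation error $O(\mathcal E^{(1-\varepsilon)/2})$, however the model was trained.

## 4 Conclusion

For generic analytic mixtures of overlapping subpopulations, two counts decide whether class labels reveal the hidden structure. The number of classes must exceed the total width, and the input dimension must exceed the number of features of each head. When both hold, likelihood training of narrow heads under derivative bounds recovers the subpopulations and the balanced classifier at a nearly parametric rate. When either fails, further assumptions or supervision are necessary.

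## References

M. Akivis and V. Goldberg. *Differential Geometry of Varieties with Degenerate Gauss Maps*. Springer, 2004.

Are feature discovery algorithms geometrically biased? arXiv:2612.35140, 2026.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

J. Duchi, T. Hashimoto, and H. Namkoong. Distributionally robust losses for latent covariate mixtures. arXiv:2007.13982, 2020.

P. Hall and X.-H. Zhou. Nonparametric estimation of component distributions in a multivariate mixture. *Annals of Statistics*, 2003.

M. Henry, Y. Kitamura, and B. Salanié. Partial identification of finite mixtures in econometric models. *Quantitative Economics*, 2014.

F. Hong, J. Yao, Y. Lyu, Z. Zhou, I. Tsang, Y. Zhang, and Y. Wang. On harmonizing implicit subpopulations. In *ICLR*, 2024.

W. Jiang and M. Tanner. On the identifiability of mixtures-of-experts. *Neural Networks*, 1999.

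Y. Kitamura and L. Laage. Nonparametric analysis of finite mixtures. arXiv:1811.02727, 2018.

S. Lachapelle, D. Mahajan, I. Mitliagkas, and S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. In *NeurIPS*, 2023.

M. Li, P. Zhang, and X. Bing. Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445, 2026.

A. Menon, S. Jayasumana, A. Rawat, H. Jain, A. Veit, and S. Kumar. Long-tail learning via logit adjustment. In *ICLR*, 2021.

H. Nguyen, P. Akbarian, T. Nguyen, and N. Ho. A general theory for softmax gating multinomial logistic mixture of experts. In *ICML*, 2024.

G. Roeder, L. Metz, and D. Kingma. On linear identifiability of learned representations. In *ICML*, 2021.

N. Sohoni, J. Dunnmon, G. Angus, A. Gu, and C. Ré. No subclass left behind: Fine-grained robustness in coarse-grained classification problems. In *NeurIPS*, 2020.

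A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

A. Vitushkin. On Hilbert's thirteenth problem and related questions. *Russian Mathematical Surveys*, 2004.

# Appendix

## A Supplementary Facts

A smooth function is *flat* at a point if it and all its derivatives vanish there. We write $\mathrm dF$ for a Jacobian and use the following standard facts.

**(F1) Semialgebraic sets** (Bochnak et al., 1998). Polynomial images of semialgebraic sets are semialgebraic and have no larger dimension. A semialgebraic set whose fibers over $\mathbb R^P$ have dimension at most $a$ has dimension at most $a+P$. If a polynomial map has Jacobian rank at most $a$ throughout a semialgebraic set, the image of that set has dimension at most $a$.

**(F2) Analytic maps.** A nonzero analytic function is nonzero almost everywhere. Hence an analytic map that is a submersion somewhere is one almost everywhere, and pulls null sets back to null sets. By Sard's theorem, this applies whenever its image has an interior point.

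**(F3) Jacobian criterion.** The transcendence degree of finitely many real polynomials equals the maximal rank of their Jacobian.

**(F4) Interpolation.** Suppose a family of functions is bounded in $C^j(\mathcal X)$ for every $j$. By the Gagliardo–Nirenberg inequality, for each $j$ and $\gamma\in(0,1)$ there is $L$ such that $\|v\|_{C^j}\le L\|v\|_{L^2}^{1-\gamma}$ on the family.

**(F5) Likelihood rates** (van der Vaart & Wellner, 1996, Secs. 2.5, 2.7 and 3.4). Such a family has sup-norm metric entropy $O(\delta^{-\gamma})$ for every $\gamma>0$. Suppose it consists of label posteriors bounded away from zero and contains the truth. Then the empirical cross-entropy converges uniformly at rate $O_P(N^{-1/2})$, and maximum likelihood has Hellinger error $O_P(N^{-1/(2+\gamma)})$ for every $\gamma\in(0,2)$.

## B Theoretical Proofs

All heads have coordinate sum one, so (R1) holds exactly when $\Phi$ is an immersion on $\Theta$ at the given point.

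### B.1 Proof of Prop. 3.3 and the Examples

Regularity requires a nonzero vector orthogonal to $D$ independent vectors, so it implies $C>D$.

Conversely, let $C>D$. Choose $\lambda$ with nonzero entries of both signs, and linearly independent $p_1,\dots,p_K\in\Delta_C\cap\lambda^\perp$. Let $E=\{\lambda,\mathbf 1\}^\perp$, which has dimension $C-2\ge D-1$.

The matrix $\Gamma_s=\mathrm{diag}(\lambda/p_s)$ is nonsingular and maps $p_s$ to $\lambda$. Its quadratic form on $\lambda^\perp=\mathbb Rp_s\oplus E$ therefore has kernel $\mathbb Rp_s$, and is nonsingular on $E$. Choose generic $C\times r_s$ matrices $V_s$ with columns in $E$. Then each $V_s^\top\Gamma_sV_s$ is nonsingular, and all these columns together with the $p_s$ are independent. Set
$$h_s(\psi_s)=\mathrm{softmax}\big(\log p_s+\mathrm{diag}(p_s)^{-1}V_s\psi_s\big).$$
At $0$ we have $h_s=p_s$, $\mathrm dh_s=V_s$ and $\nabla^2(\lambda^\top h_s)=V_s^\top\Gamma_sV_s$. These heads are regular.

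For general heads, let $A$ be the matrix of the vectors in (R1). For $\mu\in\mathbb R^C$, put $\lambda_\mu=\det(A^\top A)\mu-A\,\mathrm{adj}(A^\top A)A^\top\mu$. Regularity holds exactly when, for some $\mu$,
$$\det(A^\top A)\prod_s\det\Big(\sum_y\lambda_\mu^y\,\nabla^2h_s^y\Big)\ne0 .$$
The left side is a polynomial in the derivatives of the heads up to order two. The example shows that it is nonzero for some $\mu$. All the almost-everywhere claims, including the one for flexible heads, now follow from (F2).

Adding a free polynomial clearly gives a flexible family. For tanh networks, suppose a functional $\sum_{|\alpha|\le k}c_\alpha\partial^\alpha|_{x_0}$ annihilates every unit $\tanh(a^\top(x-x_0)+t)$. Then $\sum_\alpha c_\alpha a^\alpha\tanh^{(|\alpha|)}(t)=0$ for all $a$ and $t$, so every $c_\alpha$ is zero. Thus $M$ suitable units span all Taylor polynomials of order $k$ in at most $n$ variables. ∎

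### B.2 Third-Order Rigidity

**Lemma B.1.** *Let $\Phi$ have regular heads at $\theta_0$, and let $\Phi'$ satisfy (R1) at $\theta'_0$. Suppose $D'=D$ and $\Phi(\theta_0)=\Phi'(\theta'_0)=p$. If the components $u'_t$ at $\theta'_0$ do not merge the components $u_s$ at $\theta_0$, there is a smooth function $G$ near $p$ such that:*

- *$G\circ\Phi'=0$ near $\theta_0'$;*
- *$G\circ\Phi$ has a nonzero derivative of order at most three at $\theta_0$.*

*Proof.* Let $T$ and $T'$ be the spans of the vectors in (R1). Both contain $p$. The local images of $\Phi$ and $\Phi'$ are $m$-dimensional manifolds, with tangent spaces $T\cap\mathbf 1^\perp$ and $T'\cap\mathbf 1^\perp$. If $T\ne T'$, these tangent spaces differ, and one of the defining functions of the second manifold serves as $G$.

Suppose $T=T'$, and let $\Pi$ be the orthogonal projection onto $T$. Extend $\Phi$ and $\Phi'$ to all positive gates by their defining formulas. Then $\Pi\Phi$ and $\Pi\Phi'$ are local diffeomorphisms onto neighborhoods of $p$ in $T$. With $\lambda$ from (R2), define $F$, $F'$ and $G$ by
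$$F(\Pi\Phi)=\lambda^\top\Phi,\qquad F'(\Pi\Phi')=\lambda^\top\Phi',\qquad G(q)=\lambda^\top q-F'(\Pi q).$$
We have $G\circ\Phi'=0$ and $G\circ\Phi=(F-F')\circ\Pi\Phi$.

Assume that the derivatives of $G\circ\Phi$ along $\Theta$ vanish at $\theta_0$ up to order three. This function is locally homogeneous of degree one in the gate, so the same holds in all directions. Hence $F$ and $F'$ agree to order three at $p$. We show that this forces merging.

Write $\theta_0=(g,\psi)$ and $H_s=\nabla^2(\lambda^\top h_s)(\psi_s)$. Each $v\in T$ is uniquely $v=\sum_s(\alpha_sh_s+\mathrm dh_s\,\zeta_s)$. Define the quadratic form $Q_s(v)=g_s^{-1}\zeta_s^\top H_s\zeta_s$, which has rank $r_s$.

Consider the point with gates $c_sg_s$ and features $\psi$, where $c$ is near $\mathbf 1$. Its image is $\sum_sc_su_s\in T$. At this point the gradient of $\lambda^\top\Phi$ vanishes, and its Hessian is $\sum_sc_sg_s\dot\psi_s^\top H_s\dot\psi_s$. The direction $v$ corresponds to $\dot\psi_s=\zeta_s/(c_sg_s)$. Hessians at critical points transform as quadratic forms, so
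$$\nabla^2F\Big(\sum_sc_su_s\Big)=\sum_sc_s^{-1}Q_s .$$
Evaluating and differentiating at $c=\mathbf 1$ gives
$$Q:=\nabla^2F(p)=\sum_sQ_s,\qquad \nabla^3F(p)[u_s,\cdot,\cdot]=-Q_s. \tag{5}$$
The same calculation for $F'$ gives forms $Q'_t$ of rank at most $r'_t$, with $Q=\sum_tQ'_t$ and $\nabla^3F(p)[u'_t,\cdot,\cdot]=-Q'_t$. In each of the two sums for $Q$, the forms involve disjoint groups of coordinates, so their ranks add.

By (R2), $\ker Q=\mathrm{span}(u_1,\dots,u_K)$. The primed formula shows that $u'_t\in\ker Q$, so $u'_t=\sum_sa_{ts}u_s$ for some coefficients. Since $\sum_tu'_t=\sum_su_s$, we have $\sum_ta_{ts}=1$. By Eq. (5), $Q'_t=\sum_sa_{ts}Q_s$. Therefore
$$\sum_sr_s=\operatorname{rank}Q=\sum_t\operatorname{rank}Q'_t=\sum_sr_s\,\#\{t:a_{ts}\ne0\}.$$
Each count is at least one and each $r_s$ is positive. So for every $s$, exactly one $a_{ts}$ is nonzero, and it equals one. The blocks $B_t=\{s:a_{ts}=1\}$ are nonempty because $u'_t\ne0$. Finally, $r'_t\ge\operatorname{rank}Q'_t=\sum_{s\in B_t}r_s$. ∎

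### B.3 Counting Taylor Coefficients

Assume $C>D$ and $\max_sr_s<n\le d$. Let $\mathfrak R$ be the ring of polynomials in $x_1,\dots,x_n$ modulo terms of degree above $k$. It has dimension $M$. Let $\mathcal V\subset\mathfrak R^m$ consist of the vectors with zero constant term, so $\dim\mathcal V=m(M-1)$.

**Lemma B.2.** *Let $f$ be a polynomial in $m$ variables with a nonzero term of degree at most three. Then $\{\varphi\in\mathcal V:f(\varphi)=0\text{ in }\mathfrak R\}$ has codimension at least $\binom{\ell+n}{n}-1$.*

*Proof.* Let $q\le3$ be the lowest degree occurring in $f$. If $q=0$, the set is empty. Otherwise, after a linear change of variables, the coefficient of $z_1^q$ is nonzero.

Fix $\varphi_2,\dots,\varphi_m$ as polynomials in $x$, and put $F(z)=f(z,\varphi_2,\dots,\varphi_m)$. Suppose $a_0,\dots,a_q$ are solutions for $\varphi_1$ whose truncations at degree $\ell$ are distinct. Consider the divided difference
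$$\sum_{i=0}^q\frac{F(a_i)}{\prod_{j\ne i}(a_i-a_j)}\in\mathbb R(x).$$
Order of vanishing at $x=0$ is a valuation on $\mathbb R(x)$. Every summand has order at least $k+1-q\ell\ge1$, and so does the sum.

On the other hand, the divided difference of $z^j$ is zero for $j<q$, one for $j=q$, and a homogeneous polynomial of positive degree in the $a_i$ for $j>q$. The sum is therefore a polynomial whose value at $x=0$ is the coefficient of $z_1^q$ in $f$. This is a contradiction.

Thus forgetting the $\binom{\ell+n}{n}-1$ coefficients of $\varphi_1$ of degrees $1,\dots,\ell$ is at most $q$-to-one on the solution set. The claim follows from (F1). ∎

**Jets.** The *jet* of a model at $x$ is a pair $\xi=(\beta,\varphi)$. The *base* $\beta$ consists of $g(x)$ and the order-$k$ Taylor polynomials of the maps $h_s(\psi_s(x)+\cdot)$. The vector $\varphi\in\mathcal V$ is the nonconstant part of the Taylor polynomial of $\phi$ at $x$, in the first $n$ variables.

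The possible jets of a profile form an open semialgebraic subset $\mathcal J_{\mathbf r}$ of an affine space. A base determines the components $u_s(x)$ and whether (R1) and (R2) hold. It also determines a polynomial decoder $\Phi_\beta$, whose coordinates we center at the given point. The Taylor polynomial of $\eta$ at $x$ is
$$\Lambda(\xi)=\Phi_\beta(\varphi)\in\mathfrak R^C,$$
and $\Lambda$ is a polynomial map.

Call a profile, or a jet of that profile, *admissible* if $D'\le D$ and $\max_tr'_t<n$. There are finitely many such profiles. Since $K'<C$, an admissible base has at most $P=C(C-1)\binom{k+n-1}{n-1}$ parameters. Our choice of $\ell$ gives
$$P+m<C^2\binom{k+n-1}{n-1}\le C^23^{n-1}\binom{\ell+n-1}{n-1}<\binom{\ell+n}{n}\le M. \tag{6}$$

Call an admissible jet $\xi'=(\beta',\varphi')$ *degenerate* if $\partial\Lambda/\partial\varphi'$ has rank at most $(m-1)M$ there. Here $m$ refers to the true profile. Call a regular jet $\xi\in\mathcal J_{\mathbf r}$ *good* if every admissible $\xi'$ with $\Lambda(\xi')=\Lambda(\xi)$ has both of these properties:

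- **(G1)** it is not degenerate;
- **(G2)** if it has $D'=D$ and satisfies (R1), then it merges $\xi$.

**Lemma B.3.** *The good jets form a semialgebraic set. For every regular base $\beta$, the jet $(\beta,\varphi)$ is good for almost every $\varphi\in\mathcal V$.*

*Proof.* The first claim follows from (F1), since goodness is defined by quantified polynomial conditions. Fix $\beta$ and an admissible profile.

At a degenerate jet, the full Jacobian of $\Lambda$ has rank at most $(m-1)M+P$. By (F1), this bounds the dimension of the image of the degenerate jets. The map $\varphi\mapsto\Lambda(\beta,\varphi)$ is injective, because the immersion $\Phi_\beta$ has a smooth local left inverse. So the $\varphi$ violating (G1) form a set of dimension at most $(m-1)M+P$. By Eq. (6), this is less than $m(M-1)=\dim\mathcal V$.

For (G2), consider the semialgebraic set of pairs $(\beta',\varphi)$ for which some $(\beta',\varphi')$ witnesses a violation. Fix $\beta'$ with a nonempty fiber. Lem. B.1, applied to $\Phi_\beta$ and $\Phi_{\beta'}$, gives a function $G$ that depends only on the two bases. Let $f$ be the order-$k$ Taylor polynomial of $G\circ\Phi_\beta$. It has a nonzero term of degree at most three.

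Applying $G$ to the identity $\Phi_\beta(\varphi)=\Phi_{\beta'}(\varphi')$ gives $f(\varphi)=0$ in $\mathfrak R$. By Lem. B.2 and Eq. (6), the fiber over $\beta'$ has codimension greater than $P$ in $\mathcal V$. Since $\beta'$ has at most $P$ parameters, (F1) shows that the union of these fibers is null. ∎

### B.4 Removing Regularity of the Rival Encoder

**Lemma B.4.** *Let $E\subset\mathbb R^d$ be any set and $\theta:E\to\mathbb R^a$ any map. Let $H$ be a smooth vector-valued function on a neighborhood of the graph of $\theta$ that vanishes on the graph. For all $x\in E$ outside a null set, there is a smooth map $\tilde\theta$ near $x$ such that $\tilde\theta(x)=\theta(x)$ and $H(\cdot,\tilde\theta(\cdot))$ is flat at $x$.*

*Proof.* Suppose the exceptional set $E_0$ is not null. For an embedded submanifold $\mathcal N$ of the domain of $H$, put $E_{\mathcal N}=\{x\in E_0:(x,\theta(x))\in\mathcal N\}$. Choose $\mathcal N$ of least dimension such that $E_{\mathcal N}$ is not null. Using a countable atlas, we may assume that $\mathcal N$ has a single chart.

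A zero of $H|_{\mathcal N}$ at which this function is not flat lies in one of the countably many hypersurfaces
$$\{\partial^\alpha H_i=0,\ \nabla\partial^\alpha H_i\ne0\}\subset\mathcal N,$$
where derivatives are taken in the chart. By minimality, these account for only a null subset of $E_{\mathcal N}$. By Sard's theorem, the critical values of the projection $\mathcal N\to\mathbb R^d$ are also null.

Hence for some $x\in E_{\mathcal N}$, the projection is a submersion at $(x,\theta(x))$ and $H|_{\mathcal N}$ is flat there. A local section through this point provides $\tilde\theta$, contradicting $x\in E_0$. ∎

### B.5 Proofs of Thm. 3.5 and Prop. 3.6

**Step 1: almost all jets are good.** The heads are regular at almost every $\psi$. By Lem. B.3 and Fubini's theorem, almost every Taylor polynomial of an encoder, constant term included, yields a good jet. For each $x$, flexibility and (F2) then show that the jet $\xi_x$ is good for almost every $w$. By Fubini's theorem again, for almost every $w$ the jet $\xi_x$ is good at almost every $x$. Fix such a $w$.

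**Step 2: merging at almost every point.** Take smooth heads with an admissible profile, and any encoder $\phi'$ with $\Phi'\circ\phi'=\eta$. Divide $\mathcal X$ according to the rank $\rho$ of $\mathrm d\Phi'$ at $\phi'(x)$. On each piece, apply Lem. B.4 with $H(x,\theta)$ consisting of $\Phi'(\theta)-\eta(x)$ and all minors of size $\rho+1$ of $\mathrm d\Phi'(\theta)$.

For almost every $x$, this gives a smooth local encoder $\tilde\phi'$ with $\tilde\phi'(x)=\phi'(x)$. The resulting jet $\xi'$ satisfies $\Lambda(\xi')=\Lambda(\xi_x)$.

Let $A$ be the Taylor polynomial of $\mathrm d\Phi'(\tilde\phi'(\cdot))$, a matrix over $\mathfrak R$. It has an invertible minor of size $\rho$, and all its minors of size $\rho+1$ vanish. The corresponding Schur complement is therefore zero, so $\rho$ columns generate its image over $\mathfrak R$. The derivative $\partial\Lambda/\partial\varphi'$ is a restriction of multiplication by $A$, and thus has real rank at most $\rho M$.

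By (G1), $\rho\ge m$. Since also $\rho\le D'-1\le m$, we get $D'=D$ and (R1). By (G2), the rival merges the true model at $x$. This proves part 2.

**Step 3: a single partition.** Now let the rival be smooth. For each ordered partition $\mathcal B=(B_t)$ satisfying the inequalities in Def. 3.1, let $\mathcal X_{\mathcal B}$ be the set where all the functions $u'_t-\sum_{s\in B_t}u_s$ are flat. These finitely many sets are closed.

A smooth function is flat at almost all of its zeros, by the hypersurface argument in Lem. B.4. By Step 2, the union of the $\mathcal X_{\mathcal B}$ has full measure. Being closed, it equals $\mathcal X$.

If two of the sets met, a nontrivial linear combination of the $u_s$ would be flat at a point. By analyticity it would vanish identically, contradicting (R1). So the sets are disjoint. Since $\mathcal X$ is connected, one of them is all of $\mathcal X$. This proves part 1. ∎

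*Proof of Prop. 3.6.* By (F2), at almost every $x$ the encoder is a submersion and the heads are regular at $\psi(x)$. At such a point $\mathrm d\eta$ has rank $m$. Any rival with $D'\le D$ therefore has $D'=D$ and satisfies (R1) there.

If it did not merge the truth at $x$, the function $G$ of Lem. B.1 would satisfy $G\circ\Phi\circ\phi=G\circ\Phi'\circ\phi'=0$ near $x$. As $\phi$ is a submersion, $G\circ\Phi$ would vanish near $\phi(x)$, a contradiction. Step 3 completes the proof. ∎

### B.6 Proof of Thm. 3.7

Assume $r_1=\max_sr_s$. A head specified near a compact set can be extended to its whole domain by extending its logarithm and applying softmax.

**Part 1.** If $d\le r_1$, take $t\in(0,1)$ and set $u'_1=u_1+tu_2$ and $u'_2=(1-t)u_2$, keeping the other components. The first head can use $(x,0)$ as its features. This gives infinitely many distinct rivals, so they are not all relabelings.

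If $C\le D$, cover $[C]$ by nonempty sets $A_s$ with $|A_s|\le r_s+1$ and $A_1\ne[C]$. Let $\nu_y$ be the number of sets containing $y$. For $0<t<\min_{x,y}\eta^y(x)$, put
$$v_y=(1-Ct)\mathbf e_y+t\mathbf 1,\qquad c_y(x)=\frac{\eta^y(x)-t}{1-Ct},\qquad u'_s=\sum_{y\in A_s}\frac{c_y}{\nu_y}v_y .$$
Then $\sum_su'_s=\eta$. Each normalized $u'_s$ is a smooth function of $|A_s|-1\le r_s$ log-ratios of the $c_y$, so this is a rival with profile $\mathbf r$. Its first head gives probability $t$ to each class outside $A_1$. For small $t$, no true head does so on $\mathcal X$.

**Part 2.** Let $p_0$ be the uniform vector and fix a class $j$. Choose generic $q_2,\dots,q_K\in\Delta_C$ close to $\mathbf e_j$, and $\bar g\in\Delta_K$ with $\bar g_1$ close to one. Define $q_1$ by $\sum_s\bar g_sq_s=p_0$, so that $q_1$ is close to $p_0$. We construct a model with posterior $\eta$ whose gate and head outputs tend uniformly to $\bar g$ and $q_s$ as $\mathcal U$ shrinks.

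If $d\le r_1$, use the constant gate $\bar g$, the constant heads $q_s$ for $s\ge2$, and the first head output $q_1+(\eta(x)-p_0)/\bar g_1$.

If $C\le D$, note that the vectors $q_s-q_1$ span a space of dimension $\min(K,C)-1$. Choose $C\times r_s$ matrices $V_s$ with columns in $\mathbf 1^\perp$ that complete them to a spanning set of $\mathbf 1^\perp$. Use heads equal to $q_s+V_s\psi_s$ near zero. Then $\Phi$ is a submersion into $\Delta_C$ at $(\bar g,0)$. Composing a local right inverse with $\eta$ gives the encoder.

In both cases the choices can be made so that the score in Eq. (2) satisfies
$$\Big|b^y(x)-\frac1{KC}-\frac{K-1}K\mathbf 1(y=j)\Big|\le\frac\varepsilon2\qquad\text{for all }x,y.$$
A classifier $f$ then has excess SBER at least $(1-1/K)\Pr(f(X)\ne j)-\varepsilon$. Take $\mathcal U$ small enough for all $j$. The $C$ models generate the same observations, and averaging over $j$ proves the claim. ∎

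### B.7 Proof of Thm. 3.8

Goodness is a Borel condition. By Appx. B.1, Step 1 of Appx. B.5 and Fubini's theorem, the model is $n$-identifiable for almost all joint weights.

**Step 1: a polynomial identity for all models.** Fix $s$ and $y$, and let $U(\xi)$ be the value of $u_s^y$ determined by $\xi\in\mathcal J_{\mathbf r}$. It is a polynomial in $\xi$. We claim that $U$ is algebraic over the field generated by the coordinates of $\Lambda$.

Otherwise, (F3) shows that the maximal rank of $\mathrm d(\Lambda,U)$ exceeds that of $\mathrm d\Lambda$. Almost every jet is good, so choose a good jet where both ranks are maximal. Near it, the fiber of $\Lambda$ is a manifold on which $U$ takes infinitely many values. But nearby jets satisfy (R1). By (G2), those in the fiber only permute the components, so $U$ takes at most $K$ values. This proves the claim.

Clearing denominators in the minimal polynomial gives a polynomial $\mathcal P$ such that, on $\mathcal J_{\mathbf r}$,
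$$\mathcal P(\Lambda,U)\equiv0,\qquad \partial_U\mathcal P(\Lambda,U)\not\equiv0. \tag{7}$$
For the true model, put $a(x)=\partial_U\mathcal P(\Lambda(\xi_x),U(\xi_x))$. This is analytic in $x$ and in the weights.

For fixed encoder weights, the Taylor polynomials of the heads in $\xi_0$ cover an open set. The encoder part of $\xi_0$ also covers an open set as its weights vary. A nonzero polynomial cannot vanish on all these jets, so $a(0)\ne0$ for almost all weights. Fix weights for which this holds for every $(s,y)$ and the model is $n$-identifiable.

There are $c>0$ and an integer $q$ such that every sufficiently small cube $I\subset\mathcal X$ of side $\sigma$ satisfies
$$\sup_I|a|\ge c\,\sigma^q. \tag{8}$$
Indeed, $a$ is nowhere flat. By compactness, for some $q$ the quantity $\max_{|\alpha|\le q}|\partial^\alpha a|$ is bounded below on $\mathcal X$. By equivalence of norms on polynomials, the order-$q$ Taylor polynomial at the center of $I$ has supremum at least a constant times $\sigma^q$ on $I$. The remainder is $O(\sigma^{q+1})$.

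**Step 2: stability.** For a model in $\mathcal F_{\mathbf r}$, put $\delta=\|\eta'-\eta\|_{L^2}$. Let $\tau$ be the minimum of $\max_s\|u'_s-u_s\|_\infty$ over relabelings that preserve the profile, and relabel so that it is attained.

By the Arzelà–Ascoli theorem, each $\mathcal F_{\mathbf r'}$ is compact for locally uniform convergence of all derivatives. Identifiability therefore implies that $\tau\to0$ uniformly as $\delta\to0$.

Assume $\tau>0$, and choose $(s,y)$ so that $v=u_s'^{\,y}-u_s^y$ has sup-norm $\tau$. Fix a small $\gamma>0$. Below, $L$ denotes constants that do not depend on the fitted model. Both models satisfy the identity in Eq. (7). Subtracting, expanding $\mathcal P$, and using (F4) gives
$$|a(x)v(x)|\le L\big(\|\eta'-\eta\|_{C^k}+\tau^2\big)\le L\big(\delta^{1-\gamma}+\tau^2\big)\qquad\text{for all }x\in\mathcal X.$$
By (F4) again, $\|\nabla v\|_\infty\le L\tau^{1-\gamma}$. Thus $|v|\ge\tau/2$ on some cube of side $\tau^\gamma/L$. Applying Eq. (8) to this cube yields
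$$\tau^{1+q\gamma}\le L\big(\delta^{1-\gamma}+\tau^2\big).$$
Take $q\gamma<1$. For small $\delta$, the number $\tau$ is small, and the last term can be absorbed on the left. Hence $\tau\le L\delta^{(1-\gamma)/(1+q\gamma)}$. For $\delta$ bounded away from zero, this bound follows from $\tau\le1$. Choosing $\gamma$ small proves part 1.

**Step 3: selecting the profile.** The families of posteriors $\eta'$ are bounded in every $C^j(\mathcal X)$ and bounded away from zero. By (F5), their empirical losses are uniformly within $O_P(N^{-1/2})$ of the population losses, which the truth minimizes.

A profile with $D'>D$, or with $D'=D$ and $K'<K$, pays an extra penalty of at least $N^{-1/4}/C$. It is rejected with probability tending to one.

Any other profile that is not a reordering of $\mathbf r$ cannot reproduce $\eta$, by $n$-identifiability. By compactness, its excess population loss is bounded below by a positive constant. It is also rejected with probability tending to one.

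**Step 4: rates.** When the true profile is selected, the estimator maximizes the likelihood over $\mathcal F_{\mathbf r}$. By (F5) and the lower bound on the density of $X$, we have $\|\hat\eta-\eta\|_{L^2}=O_P(N^{-1/(2+\gamma)})$ for every small $\gamma$. Part 1, applied with a smaller $\varepsilon$, gives the stated rate for $\hat u_s$.

Next, $|\hat\pi_s-\pi_s|\le\|\hat g_s-g_s\|_\infty+O_P(N^{-1/2})$. Since every $\pi_s$ is positive, $\hat b=\frac1K\sum_s\hat u_s/\hat\pi_s$ converges uniformly to $b$ at the same rate. The rule in Eq. (4) maximizes $\hat b^y(x)$, so by Eq. (2) its excess SBER is at most $2\|\hat b-b\|_\infty$. ∎

## C Limitations and Future Explorations

The positive results assume an exactly specified analytic truth, with positive gates and label probabilities. They do not cover deterministic labels or subpopulations with disjoint supports. They also need the true gate to have its own freedom, which is not automatic when it is computed from the head features, as in SHE. The networks used by Hong et al. (2024) have more channels than classes, so our theorems do not explain their empirical gains.

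The network size $M$ used in the generic argument depends only on $n$ and $C$, but it is very large. Prop. 3.6 avoids this requirement only when $d\ge D-1$. The constants in Thm. 3.8 depend on the true distribution, including its imbalance, and we give no efficient algorithm for Eq. (3). Identifiability for small generic networks with low-dimensional inputs, uniform sample bounds, and efficient optimization remain open.
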